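# The Price of a Guaranteed Fixed Point: Limits of Residual Halting on Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-point reasoner loops until its residual is small, and it is often designed so that a fixed point must exist. We show that this guarantee limits which answers halting can certify. The task is to maximize a mixed $p$-spin Hamiltonian in $N$ variables, without external field, on the ball or the cube. We consider continuous reasoners that have an invariant compact convex set, or use geodesic input injection with no antipodal output, or have a unique fixed point on a compact state space.

For every $\varepsilon>0$ there is a $c>0$ such that, for large $N$ and with probability at least $1-e^{-N^c}$, a random instance lies within Euclidean distance $N^{-c}$ of one on which the reasoner has a fixed point of value at most $\mathsf{ALG}+\varepsilon$. Here $\mathsf{ALG}$ is the message-passing threshold. Model size, conditioning and the number of loops are unrestricted. If a single loop is $N^{c/2}$-Lipschitz in the instance, that state passes the worst-token halting test on the original instance.

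The threshold is sharp on the ball, and on the cube when its variational formula has a minimizer. Without the guarantee, a reasoner on a torus can certify near-optimal values. The results concern the states that the test accepts, not the chance that a random start reaches them.

## 1 Introduction

Looped models trade test-time computation for accuracy by applying one block many times. Fixed-point reasoners use convergence as the signal to stop (Bai et al., 2019; Movahedi et al., 2026). Zela et al. (2026) place the loop on a product of spheres, in a model called SFPRM. Using Brouwer's theorem, they prove that geodesic input injection gives a fixed point whenever the block is continuous and avoids the input's antipode. No contraction is needed, so the guarantee appears to cost nothing.

Their experiments raise two questions. On Sudoku, at least $99.7\%$ of the puzzles on which SFPRM halts are solved, under each solver that halts. *How good an answer can a small residual certify?* Under strong injection the fixed point becomes unique but stops solving the puzzle. *Does a guaranteed fixed point cost reasoning power even when nothing contracts?*

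We answer both questions for a standard family of hard random optimization problems, the mean-field spin glasses. These have a threshold $\mathsf{ALG}$, often strictly below the optimum, that Lipschitz algorithms cannot pass (Huang & Sellke, 2021). That bound does not constrain a long-running loop. Sensitivity to the input can grow exponentially with the number of iterations, and fixed points can appear, merge and vanish as the input moves. Our contributions are:

1. **A limit for any number of loops.** Under any of three standard fixed-point guarantees, a typical instance is within $N^{-c}$ of one that has a fixed point of value at most $\mathsf{ALG}+\varepsilon$ (Theorem 1). No complexity assumption is used.
2. **Halting.** If one loop is $N^{c/2}$-Lipschitz in the instance, the halting test accepts a state of about that value on the typical instance itself (Corollary 1).
3. **Sharpness.** On the ball, and on the cube when the formula for $\mathsf{ALG}$ has a minimizer, every smaller value can be certified (Proposition 3). Without the guarantee, near-optimal values can be certified (Proposition 4).

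## 2 Related Work

**Equilibrium models and their guarantees.** Monotone equilibrium networks enforce a unique fixed point (Winston & Kolter, 2020). FPRM bounds its Euclidean state (Movahedi et al., 2026). Daulbaev et al. (2026) and Zela et al. (2026) obtain existence from Brouwer's theorem, on simplices and on spheres respectively. Anil et al. (2022) relate path independence to the benefit of extra iterations. We bound the quality of the fixed points that such designs provide.

**Algorithmic thresholds.** The value $\mathsf{ALG}$ comes from the algorithms of Subag (2021) and El Alaoui et al. (2021). The closest earlier result is the matching bound of Huang & Sellke (2021; 2023a), proved with a branching form of the overlap gap property of Gamarnik & Sudan (2017). It covers algorithms whose whole input–output map is $o(\sqrt N)$-Lipschitz. Sellke (2025) treats stable algorithms for pure spherical models, and Huang et al. (2026) carry the Lipschitz theory to further Hamiltonians. All of these assume quantitative stability of a single-valued output. We bound a set of fixed points, which need not admit even a continuous selection.

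**Topological and probabilistic tools.** Fixed points of a continuous family cover the parameter space in a homological sense (Browder, 1960; Dold, 1976). Bounding cohomology by a Morse index follows Andreotti & Frankel (1959). Topological obstructions to convergence are also known in games (Milionis et al., 2022; Soleymani et al., 2026), without a random-instance threshold.

Our potential is built from the dual value function of El Alaoui et al. (2021), and Jekel et al. (2025) use a related one for Hessian ascent. Uniform Hessian estimates go back to Subag (2021). Our last step is a chessboard estimate (Fröhlich et al., 1978). Huang & Sellke (2025) use a one-dimensional correlation inequality of this kind for hardness.

## 3 Fixed-Point Reasoners on Spin Glasses

### 3.1 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^M$ for the closed unit ball and $\mathbb S^{d-1}$ for the unit sphere. Tokens are indexed by $t$.

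**The task.** Fix a nonzero polynomial $\xi(q)=\sum_{p\ge2}c_p^2q^p$. An instance $g=(g^{(p)})_p\in\mathbb R^n$ consists of one tensor $g^{(p)}\in(\mathbb R^N)^{\otimes p}$ for each degree. A random instance has independent standard Gaussian entries. The value of an answer $s$ is
$$E_g(s)=N^{-1/2}\sum_p c_p\langle g^{(p)},s^{\otimes p}\rangle .$$
Answers lie in $\Sigma$, which is either the *ball* $\mathbb B^N$ or the *cube* $[-N^{-1/2},N^{-1/2}]^N$. Points of the cube are rescaled marginals of $N$ binary variables. We set $\mathsf{OPT}=\mathbb E\max_\Sigma E_g$. By Cauchy–Schwarz,
$$|E_g(s)-E_{g'}(s)|\le\sqrt{\xi(1)/N}\,\|g-g'\|. \tag{1}$$

**The threshold.** On the ball, $\mathsf{ALG}=\int_0^1\sqrt{\xi''(q)}\,dq$. For $\xi(q)=q^p$ this equals $2\sqrt{(p-1)/p}$, which is strictly below the limit of $\mathsf{OPT}$ for every $p\ge3$ (Auffinger et al., 2013).

For the cube, put $v_1=\xi'(1)$. Let $q(v)$ be the inverse of $\xi'$ on $[0,v_1]$, with $q(v)=0$ for $v<0$. For a step function $\zeta\ge0$, let $\Phi$ solve
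$$\partial_v\Phi+\tfrac12\big(\partial_y^2\Phi+\zeta(v)(\partial_y\Phi)^2\big)=0,\qquad\Phi(v_1,y)=|y| . \tag{2}$$
Then
$$\mathsf{ALG}=\inf_\zeta\Big\{\Phi(0,0)-\tfrac12\int_0^{v_1}\zeta(v)q(v)\,dv\Big\}. \tag{3}$$
This is the extended Parisi formula of El Alaoui et al. (2021) in the time variable $v=\xi'(q)$. They minimize over a larger space $\mathscr L$, in which step functions are dense.

**Reasoners.** A reasoner consists of a recurrent map $F(\cdot\,;g)$ on a state space $\mathcal Z$ and a continuous readout $h:\mathcal Z\to\Sigma$. We call it a *Brouwer reasoner* if one of the following holds.

- **(a) Convex state.** $\mathcal Z$ is a convex subset of a Euclidean space and $F$ is jointly continuous. For each compact set of instances, some nonempty compact convex subset of $\mathcal Z$ is mapped into itself by all the corresponding maps $F(\cdot\,;g)$.
- **(b) Geodesic injection.** $\mathcal Z=(\mathbb S^{d-1})^T$ and $F(z;g)=f(\operatorname{Slerp}_\lambda(z,x(g));g)$, with $0<\lambda<1$ and a continuous embedding $x(g)\in\mathcal Z$. Here $\operatorname{Slerp}_\lambda$ moves each $z_t$ a fraction $\lambda$ of the shortest arc to $x_t$. On the set of pairs $(y,g)$ with $\angle(y_t,x_t(g))\le(1-\lambda)\pi$ for all $t$, the block $f$ is jointly continuous and $f(y;g)_t\ne-x_t(g)$ for all $t$.
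- **(c) Unique fixed point.** $\mathcal Z$ is a compact metric space, $F$ is jointly continuous, and each $F(\cdot\,;g)$ has exactly one fixed point.

Case (a) includes FPRM with continuous bounded sub-layers. Case (b) is the hypothesis of Proposition 1 of Zela et al. (2026), imposed on every instance. SFPRM halts when the chordal residual $\max_t\frac12\|z_t-F(z;g)_t\|^2$ is below a tolerance $\tau_c$.

### 3.2 The threshold for fixed points

Full proofs are in Appendix A.

**Typical instances are close to poor fixed points.**

> **Theorem 1 (Poor fixed points are unavoidable).** Fix $\xi$, the ball or the cube, and $\varepsilon>0$. There are $c>0$ and $N_0$ such that the following holds for every $N\ge N_0$ and every Brouwer reasoner $(F,h)$. With probability at least $1-e^{-N^c}$ over $g$, there are an instance $g'$ and a state $z$ with
> $$\|g'-g\|\le N^{-c},\qquad z=F(z;g'),\qquad E_{g'}(h(z))\le\mathsf{ALG}+\varepsilon .$$

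The constants do not depend on the reasoner. The distance is unnormalized: $g$ itself has norm of order at least $N$.

The proof has three steps. The first two find a poor fixed point somewhere in a family of correlated instances. The third shows that such instances lie close to almost every instance.

**A bounded correction leaves few convex directions.** Let $G$ be an $n\times M$ standard Gaussian matrix, and set $Y(u,s)=E_{Gu}(s)$ for $u\in\mathbb B^M$. Call a continuous function on $\mathbb B^M\times\Sigma$ *$K$-concave* if it is smooth near every point of $\mathbb B^M\times\operatorname{int}\Sigma$ and its Hessian at each such point has at most $K$ positive eigenvalues.

> **Proposition 1 (Bounded index).** For every $\varepsilon>0$ there is an integer $K$ with the following property. For all large $N$ and all $M\le N^{2/3}$, there is a deterministic function $V:\mathbb B^M\times\Sigma\to[0,\mathsf{ALG}+\varepsilon]$ such that, with probability at least $1-2e^{-N}$, the function $Y+V$ is $K$-concave and $|Y(u,s)|\le C_\xi\|u\|$ everywhere.

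The Hessian is taken jointly in the instance and the answer, and $K$ does not depend on $M$ or $N$. The threshold enters the proof only here, as the range of $V$.

**Fixed points obey a minimum principle.** Let $H$ be a Euclidean space. Call a continuous map $\varphi$ from $\mathbb S^{k-1}$ to the unit sphere of $H$ *$\vartheta$-spread* if

- $\langle\varphi(\theta),\varphi(\theta')\rangle\ge0$ for all $\theta,\theta'$, and
- $\|\int\varphi\,d\mu\|\le\vartheta$ for every probability measure $\mu$ on $\mathbb S^{k-1}$ with mean zero.

For a tuple $\theta=(\theta_1,\dots,\theta_j)$ we write $\varphi(\theta)=\varphi(\theta_1)\otimes\dots\otimes\varphi(\theta_j)$.

> **Proposition 2 (Minimum principle).** Let $k\ge K+2$ and let $\varphi$ be $\vartheta$-spread, with $0<\vartheta<1$. Identify $H^{\otimes D}$ with $\mathbb R^M$, and let $\Psi$ be $K$-concave on $\mathbb B^M\times\Sigma$. For every Brouwer reasoner and every continuous family of instances $g(\theta)$, $\theta\in(\mathbb S^{k-1})^D$, there are $\theta$ and $z=F(z;g(\theta))$ with
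> $$\Psi(\varphi(\theta),h(z))\le\max\{\Psi(u,s):\ \|u\|\le\vartheta^D,\ s\in\Sigma\}.$$

A superlevel set of a $K$-concave function has no cohomology above degree $K$. A $(k-1)$-sphere of high-valued points can therefore be filled by high-valued points, and the filling must cross the center of the sphere, where $\|u\|$ has shrunk by the factor $\vartheta$. The proof removes the $D$ spheres one at a time. They play the role of the levels in the tree of Huang & Sellke (2021), but no control of overlaps between answers is needed.

**From one instance to typical instances.** We apply Proposition 2 to $\Psi=Y+V$ and $g(\theta)=G\varphi(\theta)$. Except with probability $2e^{-N}$, some member of the family has a fixed point of value at most about $\mathsf{ALG}$.

We choose the family inside a reflection-positive Gaussian field on a grid of at most $\sqrt N$ cells. If one cell avoided such instances with probability $\rho$, all cells would do so with probability at least $\rho^{\sqrt N}$. So $\rho$ is tiny. Finally, the distance to the set of such instances is nearly constant on a cell.

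## 4 Consequences for Halting

We now ask whether the halting test accepts the poor state (RQ1), whether the threshold is attained (RQ2), and whether the fixed-point guarantee is responsible (RQ3).

### 4.1 RQ1: states that pass the test

Suppose states are tuples of Euclidean token vectors. A reasoner has *sensitivity $\Lambda$* if, whenever $z=F(z;g')$ and $\|g-g'\|\le N^{-c}$, the proposal $F(z;g)$ is defined and
$$\max_t\|F(z;g)_t-F(z;g')_t\|\le\Lambda\|g-g'\| .$$
This concerns one loop at a frozen state. It does not restrict the Jacobian in $z$. For example, $\Lambda=O(1)$ if the block sees the instance only through the local fields $\sqrt N\,\nabla E_g(h(z))$ and is $O(1)$-Lipschitz in them.

> **Corollary 1 (Halting accepts a poor state).** In Theorem 1, suppose also that the reasoner has sensitivity $\Lambda\le N^{c/2}$. For large $N$, with probability at least $1-e^{-N^c}$, there is a state $z$ with
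> $$\max_t\|z_t-F(z;g)_t\|\le N^{-c/2},\qquad E_g(h(z))\le\mathsf{ALG}+2\varepsilon .$$

For large $N$ this state passes SFPRM's test at any fixed tolerance. Suppose in addition that the reasoner is path independent, in the sense that all accepted states have readouts within $o(1)$ of one another. Since $E_g$ is $O(1)$-Lipschitz with high probability, *every* accepted state then has value at most $\mathsf{ALG}+3\varepsilon$, whatever the solver and the starting point.

A continuous algorithm $A$ is the special case $F(z;g)=A(g)$. Suppose $\|A(g)-A(g')\|\le L_A\|g-g'\|/\sqrt N$, which is the normalization of Huang & Sellke (2021). Theorem 1 bounds its value by $\mathsf{ALG}+2\varepsilon$ for $L_A=o(N^{1/2+c})$, past the range $o(\sqrt N)$ reached by overlap concentration.

> **Answer to RQ1.** For a Brouwer reasoner of sensitivity $N^{o(1)}$, a fixed residual tolerance cannot certify any fixed value above $\mathsf{ALG}$.

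### 4.2 RQ2: the threshold is attained

> **Proposition 3 (Certification below the threshold).** Let $\Sigma$ be the ball, or let it be the cube and assume that the infimum defining $\mathsf{ALG}$ is attained in $\mathscr L$. For every $\varepsilon>0$ there are $c'>0$ and a Brouwer reasoner of sensitivity $O(1)$ with the following property. With probability $1-o(1)$, whenever $\|g'-g\|\le c'\sqrt N$ and $\|z-F(z;g')\|\le c'$, we have $E_{g'}(h(z))\ge\mathsf{ALG}-\varepsilon$.

This repackages known message-passing algorithms, which use a constant number of gradient evaluations.

> **Answer to RQ2.** Under these conditions the threshold is exact. The radius within which every fixed point can be kept good drops from at least order $\sqrt N$ to at most $N^{-c}$ as the target value crosses $\mathsf{ALG}$.

### 4.3 RQ3: the role of the guarantee

> **Proposition 4 (Certification on a torus).** For every $\varepsilon>0$ and $\tau_c\in(0,1)$ there is a jointly continuous reasoner on $(\mathbb S^1)^2$, of sensitivity $O(1)$, in which every state passing the chordal test has value at least $\mathsf{OPT}-\varepsilon$. With probability $1-o(1)$, its undamped iteration reaches such a state from every initial state.

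This reasoner searches exhaustively, so it is not efficient.

> **Answer to RQ3.** Continuity, compactness and low sensitivity do not imply the limit. When $\mathsf{ALG}$ is below the optimum, the fixed-point guarantee has a cost.

## 5 Conclusion

On spin glasses, the assumptions that guarantee a fixed point also force a poor one, very near almost every instance. With low one-step sensitivity, arbitrarily many loops then certify nothing beyond the message-passing threshold. To certify more, a reasoner must give up the guarantee, become highly sensitive to its input, or check its answer by something other than the residual. Natural next steps are to find the optimal exponent $c$ and to treat sparse constraint satisfaction problems.

## Appendix A: Proofs

Throughout, $C_\xi$ and $c_\xi$ denote positive constants that depend only on $\xi$.

### A.1 Convex coordinates for Brouwer reasoners

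**Lemma 1 (Convex coordinates).** Let $(F,h)$ be a Brouwer reasoner, and let $g(\theta)$ be a continuous family of instances over a compact metric space $\mathcal P$. There are a nonempty compact convex Euclidean set $Z$ and continuous maps $\hat F:\mathcal P\times Z\to Z$ and $\hat h:\mathcal P\times Z\to\Sigma$ with the following property. If $\hat F(\theta,w)=w$, then $\hat h(\theta,w)=h(z)$ for some $z=F(z;g(\theta))$.

*Proof.* In case (a), restrict to the invariant set.

In case (c), the fixed point has a closed graph and takes values in a compact space, so it depends continuously on $\theta$. Take $Z$ to be a point.

In case (b), let $Z$ be the product of $T$ closed balls of radius $\pi$ in $\mathbb R^d$. Write $x=x(g(\theta))$, and let $P_x$ project each token onto $x_t^\perp$. With the token-wise spherical exponential and logarithm, put
$$y=\operatorname{Exp}_x\big((1-\lambda)P_xw\big),\qquad z=f(y;g(\theta)),\qquad\hat F=\operatorname{Log}_xz,\qquad\hat h=h(z).$$
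Each $y_t$ is within angle $(1-\lambda)\pi$ of $x_t$. Hence $z_t\neq-x_t$ and both maps are continuous. If $\hat F=w$, then $P_xw=w=\operatorname{Log}_xz$. Thus $y=\operatorname{Slerp}_\lambda(z,x)$ and $F(z;g(\theta))=z$. ∎

### A.2 A scalar potential

Let $I=\mathbb R$ for the ball and $I=[-1,1]$ for the cube. For a function $W(v,m)$, write $\overline W(v,s)=\frac1N\sum_\ell W(v,\sqrt Ns_\ell)$.

**Lemma 2 (Potential).** For every $\varepsilon>0$ there are $B<\infty$ and a continuous function $W$ on $(-\infty,v_1]\times I$, both independent of $N$, with the following properties. The function $W$ is smooth in the interior, and $\chi:=-1/\partial_m^2W$ lies in $(0,B]$ there. For $s\in\operatorname{int}\Sigma$ and $0\le v\le\xi'(\|s\|^2)$,
$$\partial_v\overline W\le-\tfrac12\overline\chi,\qquad0\le\overline W\le\mathsf{ALG}+\varepsilon . \tag{4}$$

*Proof.* On the stated range, $q(v)\le\|s\|^2$. By the first inequality of (4), the upper bound only needs checking at $v=0$.

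*The ball.* Choose a smooth, positive, nondecreasing function $\beta$ that is constant on a neighborhood of $(-\infty,0]$ and satisfies
$$\sqrt{\xi''(q(v))}\le\beta(v)\le\sqrt{\xi''(q(v))}+2\varepsilon\quad\text{on }[0,v_1].$$
This is possible because $\xi''$ is continuous and nondecreasing. Set
$$W(v,m)=\tfrac12\Big[\beta(v_1)-\beta(v)m^2+\int_v^{v_1}\big(\beta^{-1}-\beta'q\big)\Big].$$
The product $\beta'q$ is smooth, since $\beta'$ vanishes near $0$. We have $\chi=1/\beta$ and
$$\partial_v\overline W=-\tfrac12\chi-\tfrac12\beta'(v)\big(\|s\|^2-q(v)\big)\le-\tfrac12\chi .$$
Since $\|s\|\le1$ and $q\le1$, we get $\overline W\ge0$. Integration by parts gives
$$W(0,m)\le W(0,0)=\tfrac12\int_0^1\Big(\frac{\xi''(q)}{\beta(\xi'(q))}+\beta(\xi'(q))\Big)dq\le\mathsf{ALG}+\varepsilon .$$

*The cube.* Choose a step function $\zeta$ within $\varepsilon/3$ of the infimum (3), and set $\zeta=0$ for $v<0$. Replace the terminal condition in (2) by $a\log(2\cosh(y/a))$, where $a\log2=\varepsilon/3$.

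On an interval with right endpoint $v'$ on which $\zeta$ is constant, the solution is
$$\Phi(v,y)=\zeta^{-1}\log\mathbb E\exp\big(\zeta\,\Phi(v',y+\sqrt{v'-v}\,X)\big),\qquad X\sim\mathcal N(0,1),$$
read as a plain expectation when $\zeta=0$. This formula is monotone in $\Phi(v',\cdot)$ and commutes with adding constants. So the new terminal condition raises $\Phi$ by at most $\varepsilon/3$. Comparison with the terminal conditions $\pm y$ gives
$$\Phi(v,y)\ge|y|+\tfrac12\int_v^{v_1}\zeta . \tag{5}$$

Under the exponentially tilted law of $X$, the derivative $\partial_y\Phi(v,y)$ is the mean of $\partial_y\Phi(v',\cdot)$. The second derivative is the mean of $\partial_y^2\Phi(v',\cdot)$ plus $\zeta$ times the variance of $\partial_y\Phi(v',\cdot)$. By induction over the intervals, $|\partial_y\Phi|<1$ and $0<\partial_y^2\Phi\le B$, where $B$ is $1/a$ plus the sum of the step heights. All $y$-derivatives are jointly continuous. Together with (5), this makes $\partial_y\Phi(v,\cdot)$ a bijection onto $(-1,1)$.

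Define
$$W_0(v,m)=\inf_y\{\Phi(v,y)-my\}-\tfrac12\int_v^{v_1}\zeta q .$$
By (5), $W_0\ge0$ for $|m|\le1$. By (2), $W_0$ is Lipschitz in $v$, uniformly in $m$. In $m$ it is finite, concave and upper semicontinuous on $[-1,1]$, hence continuous.

For $|m|<1$ the minimizer $y(v,m)$ is unique, and all $m$-derivatives of $W_0$ are jointly continuous. Put $\chi_0=\partial_y^2\Phi(v,y(v,m))$. Then $\partial_m^2W_0=-1/\chi_0$, and away from the jumps of $\zeta$,
$$\partial_vW_0=-\tfrac12\chi_0-\tfrac12\zeta(v)\big(m^2-q(v)\big).$$
Averaging over coordinates gives $\partial_v\overline W_0\le-\frac12\overline\chi_0$ whenever $q(v)\le\|s\|^2$.

Finally let $W(v,m)=\int W_0(v-r,m)\varrho(r)\,dr$, where $\varrho$ is a smooth probability density supported in $(0,\delta)$. Then $W$ is nonnegative and smooth in the interior. Its function $\chi$ is the $\varrho$-harmonic mean of $\chi_0(v-r,m)$, so it is at most the arithmetic mean, and at most $B$. Since $q(v-r)\le q(v)$, the first inequality of (4) follows.

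Taking $y=0$ in the infimum gives $W(0,m)\le\mathsf{ALG}+2\varepsilon/3+B\delta/2$. Choose $\delta\le2\varepsilon/(3B)$. ∎

### A.3 Proof of the bounded index

For $u\in\mathbb B^M$, $s\in\mathbb B^N$ and a vector $\chi\in(0,\infty)^N$ with mean $\bar\chi$, put
$$\alpha^2=\xi'(\|s\|^2),\qquad\sigma^2=\|u\|^2\xi''(\|s\|^2).$$
Let $X(a,w)$ be the second derivative of $Y$ at $(u,s)$ in the direction $(a,w)\in\mathbb R^M\times\mathbb R^N$. Define the quadratic form
$$Q(a,w)=X(a,w)-\sum_\ell\frac{w_\ell^2}{\chi_\ell}-\bar\chi\big(\alpha^2\|a\|^2+\sigma^2\|w\|^2\big).$$

**Lemma 3 (Uniform Hessian bound).** For all $\kappa,B>0$ there is a $K$ such that, for large $N$ and $M\le N^{2/3}$, the following holds with probability at least $1-2e^{-N}$. For all $u\in\mathbb B^M$, $s\in\mathbb B^N$ and $\chi\in(0,B]^N$:

- the form $Q$ has at most $K$ eigenvalues above $\kappa$;
- the derivatives of $Y$ of order at most three have operator norm at most $C_\xi$.

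*Proof.* **The top eigenvalue at one point.** Fix $u$, $s$ and $\chi\in(0,B+1]^N$, and restrict to $\mathcal V=u^\perp\times s^\perp$. Expand $(u+ra)\otimes(s+rw)^{\otimes p}$ to second order in $r$. On $\mathcal V$, terms with different placements of $a$ and $w$ are orthogonal, so
$$\mathbb E\,X(a,w)X(a',w')=\frac{4\alpha^2\langle a,a'\rangle\langle w,w'\rangle+2\sigma^2\langle w,w'\rangle^2}{N}. \tag{6}$$
With independent standard Gaussian vectors $h_1,h_2,h_3$, define
$$X'(a,w)=\frac2{\sqrt N}\big(\alpha\|a\|\langle h_1,w\rangle+\sigma\|w\|\langle h_2,w\rangle+\alpha\langle h_3,a\rangle\big).$$
On the unit sphere of $\mathcal V$, the increments of $X'$ have at least the variance of those of $X$. This follows from
$$\|a\otimes w-a'\otimes w'\|^2-\big\|\|a\|w-\|a'\|w'\big\|^2=2\big(\|a\|\|a'\|-\langle a,a'\rangle\big)\langle w,w'\rangle\le\|a-a'\|^2$$
and, with $r=\|w\|$ and $r'=\|w'\|$,
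$$2\|rw-r'w'\|^2-\|w\otimes w-w'\otimes w'\|^2=(r^2-r'^2)^2+2\big(rr'-\langle w,w'\rangle\big)^2\ge0 .$$
The Sudakov–Fernique inequality for processes with equal means (Adler & Taylor, 2007, Theorem 2.2.3) therefore lets us replace $X$ by $X'$ when bounding $\mathbb E\lambda_{\max}(Q|_{\mathcal V})$.

Applying $2bw-w^2/\chi\le\chi b^2$ in each coordinate gives
$$X'(a,w)-\sum_\ell\frac{w_\ell^2}{\chi_\ell}\le\frac1N\sum_\ell\chi_\ell\big(\alpha\|a\|h_{1\ell}+\sigma\|w\|h_{2\ell}\big)^2+\frac{2\alpha\|h_3\|}{\sqrt N}.$$
The sum on the right is a quadratic form in $(\alpha\|a\|,\sigma\|w\|)$. Its $2\times2$ matrix has mean $\bar\chi\,\mathrm{Id}$ and entries of variance at most $2(B+1)^2/N$. Hence
$$\mathbb E\lambda_{\max}(Q|_{\mathcal V})\le C_\xi\big(B+1+\sqrt M\big)/\sqrt N\le\kappa/4$$
for large $N$.

**Many large eigenvalues are very unlikely.** The sum $S$ of the top $K'$ eigenvalues of $Q|_{\mathcal V}$ is the maximum of $\sum_jQ(a_j,w_j)$ over orthonormal $K'$-frames in $\mathcal V$. Its mean is at most $K'\kappa/4$.

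The matrices $\sum_ja_j\otimes w_j$ and $\sum_jw_j\otimes w_j$ are blocks of a projection of rank $K'$. By (6), each sum in the maximum thus has variance at most $C_\xi K'/N$. Gaussian concentration gives
$$\mathbb P(S\ge K'\kappa/2)\le\exp(-c_\xi K'\kappa^2N). \tag{7}$$
Outside this event, $Q$ has at most $K'+2$ eigenvalues above $\kappa/2$, because $\mathcal V$ has codimension at most two.

**All points at once.** Consider a standard Gaussian tensor of fixed order with all dimensions at most $N$. By the usual net argument, it has norm $O(\sqrt N)$ as a multilinear form, except with probability $e^{-2N}$. This gives the derivative bounds with probability at least $1-e^{-N}$.

Given $(u,s,\chi)$, move $u$ and $s$ to $\delta$-nets of their balls, and round each $\chi_\ell$ up to a multiple of $\delta$. Let $Q'$ be the resulting form. Rounding up can only increase $-\sum_\ell w_\ell^2/\chi_\ell$. The other terms change by at most $C_\xi(B+1)\delta$ in operator norm. So $Q\le Q'+\frac\kappa2\mathrm{Id}$ for a small $\delta=\delta(\xi,B,\kappa)\le1$.

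There are at most $e^{C'N}$ rounded triples, where $C'=C'(\xi,B,\kappa)$. Choose $K'$ with $c_\xi K'\kappa^2\ge C'+1$, take a union bound in (7), and set $K=K'+2$. ∎

*Proof of Proposition 1.* Take $W$ and $B$ from Lemma 2 with $\varepsilon/2$, and put $\kappa=\varepsilon/2$. Define
$$V(u,s)=\overline W\big(\|u\|^2\xi'(\|s\|^2),s\big)+\tfrac\kappa2\big(2-\|u\|^2-\|s\|^2\big).$$
By (4) and continuity, $0\le V\le\mathsf{ALG}+\varepsilon$.

Let $s\in\operatorname{int}\Sigma$ and $(a,w)\in\mathcal V$. In this direction, $v=\|u\|^2\xi'(\|s\|^2)$ has first derivative zero and second derivative $2(\alpha^2\|a\|^2+\sigma^2\|w\|^2)$. With $\chi_\ell=\chi(v,\sqrt Ns_\ell)$, the second derivative of $V$ is therefore
$$-\sum_\ell\frac{w_\ell^2}{\chi_\ell}+2\,\partial_v\overline W\cdot\big(\alpha^2\|a\|^2+\sigma^2\|w\|^2\big)-\kappa\big(\|a\|^2+\|w\|^2\big).$$
By (4), the Hessian of $Y+V$ is at most $Q-\kappa\,\mathrm{Id}$ on $\mathcal V$. On the event of Lemma 3, it has at most $K+2$ positive eigenvalues on the whole space, and we rename $K+2$ as $K$. Since $Y(0,s)=0$, the gradient bound gives $|Y|\le C_\xi\|u\|$. ∎

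### A.4 Two topological lemmas

We use Čech cohomology $\check H^*$ with coefficients in $\mathbb Z/2$. Besides homotopy invariance, we need three standard facts about compact metric spaces (Bredon, 1997).

- *Continuity.* The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies.
- *Mayer–Vietoris.* Classes on two closed sets that agree on the intersection are restrictions of one class on the union.
- *Fiber bound.* Let $\mathcal E$ map continuously to a compact manifold of dimension $r$. If every fiber has no cohomology above degree $K$, then $\mathcal E$ has none above degree $r+K$. This follows from the Leray spectral sequence: the stalks of its coefficient sheaves are the cohomology groups of the fibers, and sheaf cohomology on the base vanishes above degree $r$.

**Lemma 4 (Superlevel sets).** Let $\mathcal C$ be a compact convex Euclidean set. Let $\psi$ be continuous on $\mathcal C$ and smooth on its relative interior, with at most $K$ positive Hessian eigenvalues at each point there. Then $A=\{\psi\ge e\}$ has no cohomology above degree $K$, for every level $e$.

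*Proof.* We may assume that $0$ is an interior point of $\mathcal C$. By continuity, each class on $A$ extends to $A_\eta=\{\psi\ge e-\eta\}$ for some $\eta>0$. It suffices to show that the inclusion $A\to A_\eta$ factors, up to homotopy, through a CW complex of dimension at most $K$.

Choose $r\in(0,1)$ with $\psi(r'y)>e-\eta/4$ for all $y\in A$ and $r'\in[r,1]$. Let $\Gamma\ge0$ be a smooth convex function on $\operatorname{int}\mathcal C$ that tends to infinity at the boundary, such as a shift of the universal barrier (Nesterov & Nemirovskii, 1994). Choose $\delta>0$ with $\delta\Gamma\le\eta/8$ on $rA$.

By Sard's theorem there is a linear function $l$, with $|l|\le\eta/8$ on $\mathcal C$, for which $\psi'=\psi-\delta\Gamma+l$ is a Morse function. Its Hessian still has at most $K$ positive eigenvalues.

The open set $O=\{y\in\operatorname{int}\mathcal C:\psi'(y)>e-\eta/2\}$ satisfies $rA\subseteq O\subseteq A_\eta$. On $O$, the function $-\log(\psi'-e+\eta/2)$ is Morse, has compact sublevel sets, and has only critical points of index at most $K$. By Milnor (1963, Theorem 3.5), $O$ has the homotopy type of a CW complex of dimension at most $K$. The scalings $y\mapsto r'y$ give the required homotopy. ∎

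Let $\mathcal P$ be a closed connected manifold, possibly a point. Call a map to $\mathcal P$ *essential* if it pulls the top cohomology class back to a nonzero class. An essential map has a nonempty domain. If a composition $A\to A'\to\mathcal P$ is essential, so is $A'\to\mathcal P$.

**Lemma 5 (Slicing).** Let $\mathcal E$ be a compact metric space, and let $\pi:\mathcal E\to\mathcal P$ and $b:\mathcal E\to\mathbb R^k$ be continuous, with $k\ge2$. Assume that $\check H^{\dim\mathcal P+k-1}(\mathcal E)=0$. Assume also that $(\pi,b/\|b\|):A\to\mathcal P\times\mathbb S^{k-1}$ is essential for some compact $A\subseteq\{b\ne0\}$. Then $\pi:\{b=0\}\to\mathcal P$ is essential.

*Proof.* Let $\omega$ be the pullback of the top class of $\mathcal P$, and suppose it vanishes on $\{b=0\}$. By continuity it vanishes on $\mathcal E_-=\{\|b\|\le\delta\}$ for some $\delta$ with $0<\delta<\min_A\|b\|$.

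On $\mathcal E_+=\{\|b\|\ge\delta\}$, let $\omega'$ be the pullback of the top class of $\mathbb S^{k-1}$ under $b/\|b\|$. The product $\omega\smile\omega'$ vanishes on $\mathcal E_+\cap\mathcal E_-$. By Mayer–Vietoris it extends to $\mathcal E$, so it is zero. Its restriction to $A$ is nonzero by assumption, a contradiction. ∎

### A.5 Proof of the minimum principle

*Proof of Proposition 2.* Write $\mathcal P_j=(\mathbb S^{k-1})^j$. Take $Z$, $\hat F$ and $\hat h$ from Lemma 1 over $\mathcal P_D$, and let $\mathrm{Fix}=\{(\theta,w):\hat F(\theta,w)=w\}$.

**The fixed points cover the parameters.** Place $Z$ in the interior of a ball $\mathbb D$ centered at the origin, of dimension at least two. Let $\Pi$ be the nearest-point projection onto $Z$. On $\mathcal P_D\times\mathbb D$, the map
$$b(\theta,w)=w-\hat F(\theta,\Pi w)$$
has zero set $\mathrm{Fix}$. On $\mathcal P_D\times\partial\mathbb D$, it is homotopic to $w$ through nonvanishing maps. The space $\mathcal P_D\times\mathbb D$ has no cohomology above degree $\dim\mathcal P_D$. By Lemma 5, the projection $\mathrm{Fix}\to\mathcal P_D$ is essential.

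Let $e$ be the minimum of $\Psi(\varphi(\theta),\hat h(\theta,w))$ over $\mathrm{Fix}$. For $0\le j\le D$ define
$$A_j=\big\{(\theta,w,s)\in\mathcal P_j\times H^{\otimes(D-j)}\times\Sigma:\ \|w\|\le\vartheta^{D-j},\ \Psi(\varphi(\theta)\otimes w,s)\ge e\big\},$$
where empty tensor products are scalars. We show by downward induction that $A_j\to\mathcal P_j$ is essential. For $j=0$ this says that $A_0$ is nonempty, which by Lemma 1 is the proposition. For $j=D$ it holds because $(\theta,w)\mapsto(\theta,1,\hat h(\theta,w))$ maps $\mathrm{Fix}$ into $A_D$.

**Removing one sphere.** Assume the claim for some $j\ge1$. Let $\mathcal C$ be the convex hull of the compact set
$$\big\{(\theta',\varphi(\theta')\otimes w):\ \theta'\in\mathbb S^{k-1},\ w\in H^{\otimes(D-j)},\ \|w\|\le\vartheta^{D-j}\big\}.$$
Every $(b,y)\in\mathcal C$ has $\|y\|\le1$. If $b=0$, then $y=\sum_i\mu_i\,\varphi(\theta'_i)\otimes w_i$ for convex weights $\mu_i$ with $\sum_i\mu_i\theta'_i=0$. The inner products $\langle\varphi(\theta_i'),\varphi(\theta_{i'}')\rangle$ are nonnegative, so
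$$\|y\|^2\le\vartheta^{2(D-j)}\Big\|\sum_i\mu_i\varphi(\theta_i')\Big\|^2\le\vartheta^{2(D-j+1)}. \tag{8}$$

Define the compact set
$$\mathcal E=\big\{(\theta,b,y,s)\in\mathcal P_{j-1}\times\mathcal C\times\Sigma:\ \Psi(\varphi(\theta)\otimes y,s)\ge e\big\}.$$
For fixed $\theta$, the defining function is $\Psi$ composed with a linear map. It therefore has at most $K$ positive Hessian eigenvalues on the relative interior of $\mathcal C\times\Sigma$. By Lemma 4 and the fiber bound, $\mathcal E$ has no cohomology above degree $\dim\mathcal P_{j-1}+K$. Since $k-1>K$, it has none in degree $\dim\mathcal P_{j-1}+k-1$.

The map
$$\big((\theta,\theta'),w,s\big)\mapsto\big(\theta,\theta',\varphi(\theta')\otimes w,s\big)$$
sends $A_j$ into $\mathcal E\cap\{\|b\|=1\}$. Following it by $(\theta,b/\|b\|)$ gives the essential projection $A_j\to\mathcal P_j$. Lemma 5, applied to the image of $A_j$, shows that $\mathcal E\cap\{b=0\}\to\mathcal P_{j-1}$ is essential. By (8), this map factors through $A_{j-1}$. This completes the induction. ∎

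### A.6 Proof of the main theorem

*Proof of Theorem 1.* Take $K$ and $C_\xi$ from Proposition 1 with $\varepsilon/2$. Put $k=K+2$ and $\vartheta^2=1-\frac1{4k}$. Choose $D\ge1$ with $C_\xi\vartheta^D\le\varepsilon/2$, and set $J=kD$. None of these depends on $N$.

Let $L$ be the largest power of two with $L^J\le\sqrt N$. For large $N$ we have $M:=(L+1)^J\le N^{2/3}$.

**The family of instances.** Let $a_i=-1+2i/L$ for $0\le i\le L$. Choose unit vectors $\nu(a_i)\in\mathbb R^{L+1}$ with $\langle\nu(a_i),\nu(a_j)\rangle=e^{-|a_i-a_j|}$, which is a positive definite kernel. Extend $\nu$ to $[-1,1]$ by linear interpolation followed by normalization. Then
$$0\le\langle\nu(a),\nu(a')\rangle=e^{-|a-a'|}+O(1/L).$$
For a vector $\theta$ with coordinates in $[-1,1]$, let $\varphi(\theta)$ be the tensor product of the values of $\nu$ at its coordinates. This agrees with our notation for tuples.

On $\mathbb S^{k-1}$, the map $\varphi$ is $\vartheta$-spread for large $N$. To see this, let $\mu$ have mean zero and fix $\theta\in\mathbb S^{k-1}$. For $\theta'\sim\mu$, the variable $\|\theta-\theta'\|_1$ lies in $[0,2k]$ and has mean at least $\|\theta\|_1\ge1$. Convexity of the exponential gives
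$$\int e^{-\|\theta-\theta'\|_1}d\mu(\theta')\le1-\frac{1-e^{-2k}}{2k}\le1-\frac1{3k}.$$
Integrating in $\theta$ yields $\|\int\varphi\,d\mu\|^2\le1-\frac1{3k}+O(k/L)\le\vartheta^2$.

For $\theta\in[-1,1]^J$ put $g(\theta)=G\varphi(\theta)$. Each $g(\theta)$ is a standard Gaussian instance.

**The family contains a poor instance.** Let $\mathcal B$ be the set of instances $g'$ that have a fixed point $z$ with $E_{g'}(h(z))\le\mathsf{ALG}+\varepsilon$. The function $\Delta(g)=\min\{1,\operatorname{dist}(g,\mathcal B)\}$ is $1$-Lipschitz.

On the event of Proposition 1, apply Proposition 2 to $\Psi=Y+V$. It gives a point $\theta\in(\mathbb S^{k-1})^D\subset[-1,1]^J$ and a fixed point $z$ of $F(\cdot\,;g(\theta))$ with
$$E_{g(\theta)}(h(z))\le\Psi(\varphi(\theta),h(z))\le C_\xi\vartheta^D+\mathsf{ALG}+\varepsilon/2\le\mathsf{ALG}+\varepsilon .$$
For a box $R$ made of grid cells, define
$$\rho(R)=\mathbb P\Big(\min_{\theta\in R}\Delta(g(\theta))>0\Big).$$
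We have shown that $\rho([-1,1]^J)\le2e^{-N}$.

**So does a single cell.** At grid points, the field $g(\theta)$ has covariance $e^{-\|\theta-\theta'\|_1}\mathrm{Id}$. Its values inside a cell are determined by the corner values, by a rule that commutes with reflections.

Let $R'\subseteq[-1,1]^J$ be the reflection of a box $R$ in one of its facets. Along the normal direction, the grid values on successive cross-sections form a stationary first-order Gaussian autoregression. This is a reversible Markov chain. Given the values on the common facet, the fields on $R$ and $R'$ are therefore independent and, after reflection, identically distributed. By Jensen's inequality,
$$\rho(R\cup R')=\mathbb E\Big[\mathbb P\Big(\min_{\theta\in R}\Delta(g(\theta))>0\ \Big|\ \text{facet}\Big)^2\Big]\ge\rho(R)^2 .$$
Start from a corner cell $R_0$ and double $\log_2L$ times along each axis. This gives $\rho(R_0)^{L^J}\le2e^{-N}$, and hence
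$$\rho(R_0)\le e^{-\sqrt N/2}. \tag{9}$$

**The distance is nearly constant on a cell.** We use an argument of Schechtman (1989). Write two unit vectors as $u=\bar u+e$ and $u'=\bar u-e$, so that $\bar u\perp e$. Then $G\bar u$ and $Ge$ are independent. Given $G\bar u$, the difference $\Delta(Gu)-\Delta(Gu')$ is an odd, $2$-Lipschitz function of $Ge$. It is therefore centered and subgaussian with parameter $2\|e\|=\|u-u'\|$.

Parametrize $R_0$ affinely by $[0,1]^J$. In these coordinates $\varphi$ is $O_J(L^{-1/2})$-Lipschitz, because $\|\nu(a_0)-\nu(a_1)\|^2\le4/L$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives, for every $r\ge0$,
$$\mathbb P\Big(\sup_{\theta,\theta'\in R_0}|\Delta(g(\theta))-\Delta(g(\theta'))|>C_JL^{-1/2}(1+r)\Big)\le2e^{-r^2}.$$
Take $r=L^{1/4}$ and combine with (9). Since the instance at a corner of $R_0$ is standard Gaussian,
$$\mathbb P\big(\Delta(g)>2C_JL^{-1/4}\big)\le e^{-\sqrt N/2}+2e^{-\sqrt L}.$$

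Finally, $L\ge N^{1/(2J)}/2$. With $c=1/(10J)$ and $N$ large, we have $2C_JL^{-1/4}<N^{-c}$, and the right side is at most $e^{-N^c}$. No constant depended on the reasoner. ∎

### A.7 Proofs of the consequences

*Proof of Corollary 1.* Take $g'$ and $z$ from Theorem 1. The sensitivity bound gives $\max_t\|z_t-F(z;g)_t\|\le\Lambda N^{-c}\le N^{-c/2}$. By (1), $E_g(h(z))\le\mathsf{ALG}+\varepsilon+\sqrt{\xi(1)/N}$. ∎

The next two proofs use that $E_g$ is $C_\xi$-Lipschitz on $\Sigma$ with probability $1-o(1)$. This is Lemma 3 with $M=1$.

*Proof of Proposition 3.* We use the following known result. Under the stated hypothesis there are a constant $L_\varepsilon$ and maps $A:\mathbb R^n\to\Sigma$ with
$$\|A(g)-A(g')\|\le L_\varepsilon\|g-g'\|/\sqrt N,\qquad\mathbb P\big(E_g(A(g))\ge\mathsf{ALG}-\varepsilon/2\big)\to1 .$$
For the ball this is Huang & Sellke (2023b, Theorem 1). For the cube it is El Alaoui et al. (2021, Theorem 3) without the final rounding, in the Lipschitz form given by Huang & Sellke (2021, Sections 1.1 and 8).

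Take $\mathcal Z=\Sigma$ as a single token, with $F(z;g)=A(g)$ and $h(z)=z$. This is a Brouwer reasoner of sensitivity $O(1)$. For $g'$ and $z$ as in the statement, $\|z-A(g)\|\le(1+L_\varepsilon)c'$. By (1),
$$E_{g'}(z)\ge\mathsf{ALG}-\varepsilon/2-C_\xi(1+L_\varepsilon)c'-\sqrt{\xi(1)}\,c' .$$
Choose $c'$ small. ∎

*Proof of Proposition 4.* Let $\Gamma:\mathbb S^1\to\Sigma$ be a continuous surjection. Choose $a\in(0,\pi/2)$ such that $\Gamma$ varies by at most $1/N$ on every arc of length $a$. Let $\psi$ equal $1$ below $\mathsf{OPT}-\varepsilon$, equal $0$ above $\mathsf{OPT}-\varepsilon/2$, and be linear in between. In angular coordinates, set
$$h(\theta_1,\theta_2)=\Gamma(\theta_1),\qquad F(\theta_1,\theta_2;g)=\big(\theta_1+ar,\ \theta_2+\tfrac\pi2r\big),\qquad r=\psi\big(E_g(\Gamma(\theta_1))\big).$$
By (1), the sensitivity is $O(1)$. The chordal residual is $1-\cos(\pi r/2)$. A state that passes the test has $r<1$, and so has value above $\mathsf{OPT}-\varepsilon$.

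While the test fails, $r$ is bounded below by a positive constant. The angle $\theta_1$ then advances in steps that are bounded away from zero and at most $a$, so it eventually enters every closed arc of length $a$.

By (1) and Gaussian concentration, $\max_\Sigma E_g\ge\mathsf{OPT}-\varepsilon/4$ with probability $1-o(1)$. If also $E_g$ is $C_\xi$-Lipschitz and $N$ is large, then $r=0$ on an arc of length $a$ around a maximizing angle. So the iteration halts. ∎

## Appendix B: Limitations

Theorem 1 and Corollary 1 show that poor states exist. They do not show that those states attract, or that a solver started at random finds them. They bound the output of a run only under a further assumption, such as path independence.

The instances are Gaussian and the readout is continuous, so the results do not apply directly to Sudoku, to mazes, or to argmax decoding. They separate certified values from the optimum only for mixtures where $\mathsf{ALG}$ is below it. The fixed-point guarantee is assumed on every instance. The exponent $c$ is small, and $N_0$ has not been estimated. On the cube, sharpness relies on the existence of a minimizer, although Theorem 1 does not.
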